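# Slow Multipliers Can Make Constrained Langevin Samplers Diverge: A Sharp Threshold for Affine Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Diffusers impose expectation constraints on a distribution $p\propto e^{-f}$ by coupling Langevin dynamics to a multiplier. We ask how far their convergence guarantee can extend when $p$ is not log-concave. We consider full-rank affine constraints $\mathbb E[Ax]\le b$, exact scores and expectations, a constant penalty $\rho$, and a constant dual-to-primal step ratio $\eta$. Let $-\ell I\preceq\nabla^2f\preceq LI$ with $0<\ell\le L$, let $f$ grow quadratically, and put $\sigma=\lambda_{\min}(AA^\top)$.

If $\eta\sigma<\ell L$ and $\dim\ker A\ge2$, then for every penalty there is an instance on which the multiplier and the cumulative violation grow exponentially. This holds in continuous time and for all small steps, although the sampling problem is strictly convex. Conversely, the continuous-time sampler converges whenever $\ell/\rho+\ell L/\eta<\sigma$, with no isoperimetric assumption. For $\ell<L$ and a large penalty, $\eta\sigma>\ell L$ suffices, so the threshold is exact. Without a penalty, every constant step ratio fails on some bounded perturbation of a Gaussian.

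## 1 Introduction

Diffusion planners are useful because they represent multimodal distributions over trajectories. Zhang, Zhao, Papachristodoulou and Umenberger [1] add safety constraints to such planners by primal-dual (PD) and augmented Lagrangian (ALM) Langevin updates. Their Theorem 4.1 asserts convergence of PD under mild conditions and without convexity, and their experiments favour ALM. This leaves a quantitative question: which penalties and dual steps work for every smooth target?

There are reasons to expect that small dual steps are safe. The problem is strictly convex in the distribution and has a unique saddle point. Existing guarantees under a log-Sobolev inequality also rely on updating the multiplier slowly [2].

We show that, in the worst case, the multiplier must be *fast*. A slow multiplier can drive the whole sampled population uphill in $f$ forever. For affine constraints and constant parameters, the contributions are:

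- **Divergence.** If $\eta\sigma<\ell L$ and $\dim\ker A\ge2$, no penalty prevents exponential divergence (Theorem 1).
- **A matching guarantee.** In continuous time, $\ell/\rho+\ell L/\eta<\sigma$ gives convergence and a dimension-free bound on the total violation. For $\ell<L$ and $\rho\sigma\ge2\ell L/(L-\ell)$, the condition $\eta\sigma>\ell L$ is enough (Theorem 4).
- **Necessity of the penalty.** If $\sigma$ is a multiple eigenvalue and $\rho\sigma<\ell$, violations can last exponentially long even with fast dual steps (Theorem 2). PD can oscillate forever at any step ratio, under a uniform log-Sobolev inequality (Theorem 3).

The main text of [1] does not list its conditions, and we do not claim to contradict its theorem. Our examples show what any such conditions must exclude at a constant step ratio.

## 2 Background

### 2.1 Constrained Sampling

Fix $0<\ell\le L$. Let $\mathcal F$ consist of the smooth $f:\mathbb R^d\to\mathbb R$ whose derivatives of each order $\ge2$ are bounded and which satisfy
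$$-\ell I\preceq\nabla^2f\preceq LI,\qquad f(x)\ge c|x|^2-C\quad\text{for some }c,C>0.$$
Let $A$ have full row rank and let $\sigma=\lambda_{\min}(AA^\top)$. After a translation, the problem is
$$q^*=\arg\min_q\ \mathrm{KL}(q\|p)\quad\text{s.t.}\quad\mathbb E_q[Ax]\le0,\qquad p\propto e^{-f}.\tag{1}$$
Put $\pi_\lambda\propto p\,e^{-\lambda\cdot Ax}$. The function $\lambda\mapsto\log\mathbb E_pe^{-\lambda\cdot Ax}$ is strictly convex and coercive. Hence exactly one $\lambda^*\ge0$ satisfies $\mathbb E_{\pi_{\lambda^*}}[Ax]\le0$ with complementary slackness, and $q^*=\pi_{\lambda^*}$.

### 2.2 Constrained Langevin Dynamics

Write
$$m=A\,\mathbb Ex,\qquad r=\max(m,-\lambda/\rho),\qquad\mu=\lambda+\rho r,$$
with the maximum taken coordinatewise, and with $r=m$ if $\rho=0$. We study the recursion
$$x_{n+1}=x_n-\tfrac\beta2\big(\nabla f(x_n)+A^\top\mu_n\big)+\sqrt\beta\,z_n,\qquad\lambda_{n+1}=\big[\lambda_n+\tfrac\beta2\eta r_n\big]_+,\tag{2}$$
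where $\eta>0$ and the $z_n$ are independent standard Gaussians. Its continuous-time form, with $t=n\beta/2$, is
$$dX=-\big(\nabla f(X)+A^\top\mu\big)dt+\sqrt2\,dW,\qquad\dot\lambda=\eta r.\tag{3}$$
For $\rho=0$, the multiplier is projected at zero.

The PD method of [1] is (2) with $\rho=0$. Its ALM, with the penalty held constant, is (2) with $\rho=\beta\eta/2$. We let $\rho$ and $\eta$ be chosen independently.

### 2.3 Discrete Control Barrier Functions

Let $h$ be an affine barrier with unit gradient and let $\alpha\in(0,1]$. The discrete control barrier function (DCBF) conditions
$$h(x^{\tau+1})\ge(1-\alpha)h(x^\tau),\qquad0\le\tau<\mathcal T,$$
are affine in the trajectory $x^{0:\mathcal T}$. The matrix $AA^\top$ is tridiagonal Toeplitz, with entries $1+(1-\alpha)^2$ and $-(1-\alpha)$. Therefore
$$\sigma=\alpha^2+4(1-\alpha)\sin^2\frac{\pi}{2\mathcal T+2}.\tag{4}$$

## 3 Problem Statement

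Fix $A,\ell,L,\rho,\eta$. An *instance* consists of $f\in\mathcal F$, an initial law $q_0=N(x_0,I)$ and an initial multiplier $\lambda_0\ge0$. Its initial gap and cumulative violation are
$$\Delta=\mathrm{KL}(q_0\|p)+\mathbb E_{q_0}\Big|\nabla\log\frac{q_0}p\Big|^2+|\lambda_0|^2+|m_0|^2,\qquad\mathcal V(t)=\int_0^t|[m_u]_+|^2du.$$
For (2), we hold $m$ constant between grid times. We ask for which $(\rho,\eta)$ every instance converges, with $\mathcal V(\infty)$ controlled by $\Delta$.

**Remark 1.** Linearization does not reveal the threshold. Suppose all coordinates of $\lambda^*$ are positive, and consider a mode $q^*(1+e^{zt}\phi)$ with $\phi\in H^1(q^*)$ and $z\ne0$. Put $\hat m=\mathbb E_{q^*}[\phi Ax]$ and $\psi=\phi+(\rho+\eta/z)\hat m\cdot Ax$. The linearization of (3) is $zq^*\phi=\nabla\cdot(q^*\nabla\psi)$. Testing against $\bar\psi$ gives, with norms in $L^2(q^*)$,
$$\|\phi\|^2+\rho|\hat m|^2+\eta|\hat m|^2/\bar z+\|\nabla\psi\|^2/z=0.$$
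So no mode has $\operatorname{Re}z>0$, whatever $f,\rho,\eta$ are.

## 4 Limits of the Constrained Samplers

The theorems of this section are stated for (3). They also hold, on the same instances, for (2) with any sufficiently small $\beta$ and any nonnegative penalty sufficiently close to $\rho$. In particular, the case $\rho=0$ covers both PD and the constant-penalty ALM of [1], at fixed $\eta$ and small $\beta$.

### 4.1 Slow Dual Steps

**Theorem 1.** *Let $\dim\ker A\ge2$, $\rho\ge0$ and $\eta\sigma<\ell L$. There are an instance and $c>0$ such that $|\lambda_t|\ge ce^{ct}$ and $\mathcal V(t)\ge ce^{ct}$ for all large $t$.*

The proof is in Appendices A and B. In the construction, the population alternates between two regions.

In a saddle-shaped region, the multiplier does work on the samples at a rate proportional to $\ell L/(\eta\sigma)-1$, up to an arbitrarily small loss. This work lifts the population to a higher value of $f$. The saddle also spreads the samples apart.

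A long convex channel then removes the spread in every direction except the direction of travel. We choose the speed through the saddle so that this last direction contracts too. Repeating the pair of regions at geometrically growing scales makes the effects of the noise summable.

### 4.2 Small Penalties

**Theorem 2.** *Let $\sigma$ be a multiple eigenvalue of $AA^\top$, and let $0\le\rho\sigma<\ell$ and $\eta\sigma\ge\ell L$. There is $c>0$ such that, for every large $D$, some instance has $\Delta\le D$ and $\mathcal V(t)\ge ct$ for $1/c\le t\le e^{cD}$.*

The multiplicity condition holds when the same DCBF condition is imposed on two state coordinates.

### 4.3 Primal-Dual Methods (PD)

**Theorem 3.** *Let $\rho=0$. For every $A$ of full row rank and every $\eta>0$, there are an instance and $c>0$ with $\mathcal V(t)\ge ct$ for all large $t$. Its potential is a positive definite quadratic plus a bounded function.*

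By the Holley–Stroock lemma [10], all the tilts $\pi_\lambda$ of this target satisfy a log-Sobolev inequality with a common constant. Theorems 2 and 3 are proved in Appendix C.

## 5 A Matching Guarantee

**Theorem 4.** *Let $\rho>0$, and assume one of the following:*

*(i) $\ell/\rho+\ell L/\eta<\sigma$;*

*(ii) $\eta\sigma>\ell L$ and $\rho\sigma(L-\ell)\ge2\ell L$.*

*Then, for every instance, the law $q_t$ in (3) converges to $q^*$ in total variation, and $\lambda_t\to\lambda^*$. Moreover,*
$$\mathcal V(\infty)+\int_0^\infty\mathbb E_{q_t}\Big|\nabla\log\frac{q_t}{\pi_{\mu_t}}\Big|^2dt\le C\Delta,$$
*where $C$ depends only on $\ell,L,\rho,\eta,\sigma,\|A\|$.*

The proof is in Appendix D. Thus the squared violation falls below $C\Delta/t$ at some time before $t$, however slowly $p$ mixes. Theorems 1 and 2 show that neither $\ell L$ nor $\ell$ in (i) can be replaced by a smaller constant.

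**Corollary.** *Consider the DCBF constraints of Section 2.3, imposed in expectation, with state dimension at least two. Let $\ell<L$ and $\rho\sigma\ge2\ell L/(L-\ell)$, and put*
$$\eta_c=\frac{\ell L}{\alpha^2+4(1-\alpha)\sin^2\frac{\pi}{2\mathcal T+2}}.$$
*If $\eta>\eta_c$, then (3) converges on every instance. If $\eta<\eta_c$, it diverges exponentially on some instance.*

This follows from Theorems 1 and 4 and from (4), because $\dim\ker A\ge\mathcal T+2$.

## 6 Related Work

**Constrained Sampling.** Liu, Tong and Liu [3] introduced primal-dual Langevin dynamics for expectation constraints. Chamon, Karimi and Korba [2] analyse a single-loop method for convex potentials. Under a log-Sobolev inequality they change to a method with an inner sampling loop, and Theorem 3 shows that some change is needed. Hadou, Uslu and Ribeiro [4] train a multiplier-conditioned score and prove convergence to a neighbourhood of the optimum. Fisher information bounds without isoperimetry are due, for unconstrained sampling, to Balasubramanian et al. [5].

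**Oscillation in Mean-Field Dynamics.** The closest counterexample is that of Mourrat and Pillaud-Vivien [6]. They show that Langevin descent-ascent for a two-player game can oscillate under strong coupling. Our period-by-period control of the mean and the spread follows their strategy, and the example in Theorem 3 is a van der Pol analogue of theirs. Their cycle is bounded and does not locate a threshold. The main new construction here is the expanding cycle, which exists for every penalty and all the way up to the threshold.

**Augmented Lagrangian Methods.** The multiplier equation in (3) is that of Qu and Li [7], who treat strongly convex optimization. For nonconvex optimization, Zhang and Luo [8] observe oscillations and remove them by proximal smoothing. Appendix D borrows two devices from Hong, Hajinezhad and Zhao [9]: adding velocity terms to the augmented Lagrangian, and bounding the result below through its time integral. Indefinite quadratics, the usual unstable examples in optimization, do not define probability distributions.

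## 7 Conclusions

For affine constraints, $\ell<L$ and a large penalty, the critical dual step ratio of the continuous-time sampler is $\ell L/\sigma$, provided $\dim\ker A\ge2$. Below it, a strictly convex sampling problem can make the method diverge. We have not settled equality at the threshold, or the parameters with $\max(\ell/\rho,\ell L/\eta)<\sigma$ that satisfy neither (i) nor (ii). A discrete-time version of Theorem 4, time-varying parameters and noise-dependent scores are also not treated.

## Appendix A: Cycles That Survive the Noise

In all appendices we take $\sigma=1$, by replacing $(A,\lambda,\rho,\eta)$ with $(A/\sqrt\sigma,\sqrt\sigma\lambda,\sigma\rho,\sigma\eta)$. Auxiliary notation is local to each appendix.

Without noise, and while $\lambda$ and $\lambda+\rho Ax$ are positive, (3) reads
$$\dot x=-\nabla f(x)-A^\top(\lambda+\rho Ax),\qquad\dot\lambda=\eta Ax.\tag{5}$$
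We will use the fact that (5) is exponentially stable when $f$ is a positive multiple of $|x|^2$ and $A$ is onto. This follows from LaSalle's principle applied to $|x|^2+|\lambda|^2/\eta$.

**Definition.** Let $\gamma\ge1$. A solution $\xi=(x,\lambda)$ of (5) is a *stable $\gamma$-cycle* of period $T$ if:

- **(C0)** $\xi(t+T)=\gamma\xi(t)$, the vectors $\lambda$ and $\lambda+\rho Ax$ are coordinatewise positive, and $[Ax]_+\not\equiv0$.
- **(C1)** $f(\gamma^jy)=\gamma^{2j}f(y)$ for all integers $j\ge0$ and all $y$ in a neighbourhood of $x([0,T])$.
- **(C2)** If $M$ is the time-$T$ matrix of the linearization of (5), then $\gamma^{-1}M$ has $1$ as a simple eigenvalue, and its other eigenvalues have modulus below $1$.
- **(C3)** The time-$T$ matrix $N$ of $\dot y=-\nabla^2f(x(t))y$ has spectral radius below $1$.

The cycle is *global* if, in addition, $\gamma=1$ and the time-$T$ map of
$$\dot y=-\nabla f(x(t)+y)+\nabla f(x(t))\tag{6}$$
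has Lipschitz constant below $1$ on $\mathbb R^d$.

Condition (C2) controls the mean. Condition (C3) controls the spread of samples that share one multiplier.

**Lemma A.** *Let $f\in\mathcal F$ have a stable $\gamma$-cycle. Consider the instance with potential $\varepsilon^{-2}f(\varepsilon\,\cdot)$, initial law $N(x(0)/\varepsilon,I)$ and initial multiplier $\lambda(0)/\varepsilon$. Then $\Delta=O(\varepsilon^{-2})$, and there is $c>0$ such that for all small $\varepsilon$:*

1. *if $\gamma>1$, then $|\lambda_t|\ge ce^{ct}$ and $\mathcal V(t)\ge ce^{ct}$ for $t\ge1/c$;*
2. *if $\gamma=1$, then $\mathcal V(t)\ge ct$ for $1/c\le t\le e^{c/\varepsilon^2}$;*
3. *if the cycle is global, then $\mathcal V(t)\ge ct$ for all $t\ge1/c$.*

*The same holds for (2) when $\beta$ and the change in the penalty are below a positive constant independent of $\varepsilon$.*

*Proof.* The bound on $\Delta$ follows from the quadratic upper and lower bounds on $f$ and the linear growth of $\nabla f$.

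*Preparation.* By (C1), $\nabla^2f(x(t))$ is $T$-periodic. Also $M\dot\xi(0)=\gamma\dot\xi(0)\ne0$. Replacing $T$ by a multiple, we may assume that $\|N\|\le1/4$ and that
$$|\gamma^{-1}Mz-P(z)\dot\xi(0)|\le|z|/4$$
for a linear functional $P$. In the global case we may also assume that the Lipschitz constant is at most $1/4$. For small $z$, the solution of (5) started at $\xi(0)+z$ is therefore, at time $T-P(z)$, equal to
$$\gamma(\xi(0)+z'),\qquad|z'|\le|z|/4+C|z|^2.\tag{7}$$

Multiply the samples and multipliers by $\varepsilon$. The potential becomes $f$ and the noise becomes $\sqrt2\,\varepsilon\,dW$. We analyse the process with $r=m$ and no projection, and check at the end that it is the true process. We interpolate (2) by freezing its drifts at the last grid time.

We choose $\delta$ small, and then $\varepsilon\le\delta^2$ small. Both $\beta$ and the change in the penalty are at most $\delta^2$. Constants $C$ do not depend on $\delta,\varepsilon,j$.

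Write $\bar X=\mathbb EX$ and $Y=X-\bar X$. We construct deterministic times $t_j$, with $t_0=0$, at which
$$|\gamma^{-j}(\bar X,\lambda)-\xi(0)|\le\delta,\qquad\mathbb E|\gamma^{-j}Y|^2\le2\delta^2,\qquad\mathbb P(|\gamma^{-j}Y|>\delta)\le p_j,\tag{8}$$
where $p_j=C_\delta\sum_{i\le j}\exp(-c_\delta\gamma^{2i}/\varepsilon^2)$. This holds for $j=0$.

Assume (8) at $t_j$. Restart time there and divide the process by $\gamma^j$. The new potential $f_j=\gamma^{-2j}f(\gamma^j\cdot)$ has an $L$-Lipschitz gradient and equals $f$ near $x([0,2T])$. We work on $[0,2T]$.

*The mean.* Gronwall's inequality gives $\|Y_t\|_2\le C\delta$. Hence
$$e_t=\mathbb E\nabla f_j(X_t)-\nabla f_j(\bar X_t)=O(\delta),$$
and $(\bar X,\lambda)$ stays within $C\delta$ of $\xi$. At such points,
$$|\nabla f_j(\bar X+y)-\nabla f_j(\bar X)-\nabla^2f(\bar X)y|\le C|y|^2\quad\text{for all }y.\tag{9}$$
This is Taylor's theorem for small $y$ and the Lipschitz bound for other $y$. Since $\mathbb EY=0$, we obtain $e_t=O(\delta^2)$.

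Freezing the drift and changing the penalty also cost $O(\delta^2)$. Thus $(\bar X,\lambda)$ is within $C\delta^2$ of the solution of (5) with the same starting point $\xi(0)+z$. Set $t_{j+1}-t_j=T-P(z)$, rounded to the grid for (2). Then (7) gives the first part of (8) at $t_{j+1}$.

*Typical samples.* Let $Y^*$ and $W^*$ be the suprema of $|Y|$ and of the norm of the rescaled noise. Including the discretization error,
$$Y_t=Y_0-\int_0^t\big[\nabla f_j(\bar X+Y)-\nabla f_j(\bar X)\big]du+O(\delta^2+\delta^2Y^*+W^*).\tag{10}$$
So $Y^*\le C(|Y_0|+\delta^2+W^*)$.

Suppose $|Y_0|\le\delta$ and $W^*\le\delta^2$. By (9) and (10), the value of $Y$ at the end of the stage is $NY_0+O(\delta^2)$, which has norm at most $\delta$. The Gaussian tail of $W^*$ now gives the third part of (8).

*Escaped samples.* Undo the division by $\gamma^j$, and let $F=f-\inf f+1$. Then $|\nabla F|^2\le2LF$ and $|x|^2\le CF$. For (3), Itô's formula and the inequality $-|\nabla f|^2-\nabla f\cdot A^\top\mu\le|A^\top\mu|^2/4$ give
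$$\tfrac d{dt}\|F(X_t)\|_2\le C(1+|\mu_t|^2).$$
For (2) with $\beta\le1/(2L)$, smoothness gives
$$F(x_{n+1})\le F(x_n)+\varepsilon\sqrt\beta\,\nabla f(x_n)\cdot z_n+C\beta(|\mu_n|^2+|z_n|^2).$$
The sum of the first two terms has $L^2$ norm at most $\|F(x_n)\|_2+L\beta$, so the same integrated bound holds.

Since $|\mu|\le C\gamma^i$ in stage $i$, we get $\|Y_{t_{j+1}}\|_4^2\le C\sum_{i\le j}\gamma^{2i}$. By Cauchy–Schwarz,
$$\mathbb E|\gamma^{-j-1}Y_{t_{j+1}}|^2\le\delta^2+C\sqrt{p_{j+1}}\sum_{i\le j}\gamma^{2(i-j)}.$$
For small $\varepsilon$ this is at most $2\delta^2$ for all $j$ if $\gamma>1$, and for $j\le e^{c/\varepsilon^2}$ if $\gamma=1$.

*Global cycles.* Here $f_j=f$ has bounded third derivatives. Replacing $\bar X$ by $x(t)$ in (10) therefore costs $O(\delta Y^*)$. Comparison with (6) gives
$$\|Y_{t_{j+1}}\|_2\le\tfrac14\|Y_{t_j}\|_2+C\delta^2,$$
so the second part of (8) holds for all $j$.

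*Conclusion.* Throughout stage $j$, $\gamma^{-j}(\bar X,\lambda)$ is within $C\delta$ of $\xi$. By (C0), the multipliers $\lambda$ and $\mu$ remain positive, so this is the true process. In the original units, the stage has $|\lambda|\ge c\gamma^j/\varepsilon$ and adds at least $c\gamma^{2j}/\varepsilon^2$ to $\mathcal V$. Its length is $T+O(\delta)$. The three claims follow. ∎

## Appendix B: Proof of Theorem 1

By Lemma A, it suffices to construct a stable $\gamma$-cycle with $\gamma>1$.

Choose $\ell_0\in(0,\ell)$ and $L_0\in(0,L)$ with $\eta<\ell_0L_0$. Put
$$a_1=\sqrt{\frac{L_0}{L_0+\ell_0}},\qquad a_2=\sqrt{\frac{\ell_0}{L_0+\ell_0}},\qquad k=\frac{\ell_0}{L_0}\Big(\frac{\ell_0L_0}\eta-1\Big)>0.$$
Let $e$ be a unit vector with $AA^\top e=e$. Choose orthonormal coordinates $x=(w,s)\in\mathbb R^{d-1}\times\mathbb R$ in which $A^\top e=(a_1,a_2,0,\dots,0)$, and in which $(a_2,-a_1,0,\dots,0)$ and the $s$-axis lie in $\ker A$. If only $w_1,w_2,s$ are nonzero, then $Ax=(a_1w_1+a_2w_2)e$.

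**Step 1: motion through the saddle.** Fix a nonzero $\Psi\in C_c^\infty(0,1)$. For $0<\omega\le1$ let $\psi(t)=\Psi(\omega t)$. With $D=d/dt$ and $P=1+\rho D/\eta$, define
$$\nu=(\ell_0-D)\psi,\qquad w_2=a_2P\psi,\qquad w_1=\frac{\dot\nu/\eta-a_2w_2}{a_1},\qquad b=-(D+L_0)w_1-a_1P\nu.$$
These functions are supported in $(0,1/\omega)$. With $y=a_1w_1+a_2w_2$, they satisfy exactly
$$\dot w_1=-L_0w_1-b-a_1(\nu+\rho y),\qquad\dot w_2=\ell_0w_2-a_2(\nu+\rho y),\qquad\dot\nu=\eta y.\tag{11}$$
Since $a_2^2L_0=a_1^2\ell_0$, substitution gives
$$a_1b=\big[P-(D+L_0)(\ell_0-D)/\eta\big]D\psi.$$
Thus, in $C^2$ as functions of $\omega t$,
$$w_1=-\frac{a_2^2}{a_1}\Psi+O(\omega),\qquad b=-\frac\omega{a_1}\Big(\frac{\ell_0L_0}\eta-1\Big)\Psi'+O(\omega^2).$$
It follows that
$$b\dot w_1=k\omega^2\Psi'^2+O(\omega^3),\qquad\dot b\dot w_1=k\omega^3\Psi'\Psi''+O(\omega^4).\tag{12}$$

Let $V=(K-\Psi'\Psi'')^{-1/2}$. Take $K$ so large that $V$ is well defined and
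$$\Gamma=k\int_0^1\Psi'^2-\int_0^1V^2>0.$$
Let $s(t)=\int_0^{\omega t}V$ for $0\le t\le1/\omega$. Its range $[0,S_1]$ does not depend on $\omega$. Define functions on this range by
$$B(s(t))=b(t),\qquad\bar w_1(s(t))=w_1(t),\qquad u(s(t))=V(\omega t).$$
Then $\|B\|_{C^2}=O(\omega)$ and $\|\bar w_1\|_{C^1}=O(1)$, and $u$ does not depend on $\omega$.

**Step 2: a potential that the trajectory climbs.** Fix $\Lambda>\sup_{t,\omega}(|\nu|+|P\nu|)$. Fix a ball about $0$, of radius at least $1$, whose interior contains all the points $w(t)=(w_1,w_2,0,\dots,0)$. Then choose the following, in order.

- A smooth, compactly supported $\chi(w)\in[0,1]$, equal to $1$ on the ball, with $|w||\nabla\chi|+|w|^2\|\nabla^2\chi\|$ uniformly small. A slowly varying function of $\log|w|$ will do.
- A large $S$ and a smooth $S$-periodic $\zeta(s)\in[0,1]$, with $\zeta'$ and $\zeta''$ small. It equals $1$ on $[0,S_1]$ and $0$ on an interval $J\subset(S_1,S)$.
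- A smooth, positive, $S$-periodic extension of $u$ with $\int_{S_1}^Su<\Gamma/2$.

Extend $B$ and $\bar w_1$ by zero to $[0,S]$, and then periodically. Define $U$ by $U(0)=0$ and $U'=-\omega u-B'\bar w_1$. Set
$$F(w,s)=\frac{L_0}2|w|^2+\chi(w)\Big[B(s)w_1-\frac{L_0+\ell_0}2\zeta(s)w_2^2-\Lambda\mathbf 1^\top Ax\Big]+U(s).$$

By (11), system (5) for $F$ has a solution with $\dot s=\omega u(s)$ and $\lambda=\Lambda\mathbf 1+\nu e$. It follows Step 1 on $[0,S_1]$ and has $w=0$, $\nu=0$ on $[S_1,S]$. It is periodic when $s$ is read modulo $S$. Its multipliers are positive. Also $Ax=\dot\nu e/\eta$, and $\dot\nu$ takes both signs, so $[Ax]_+\not\equiv0$.

The Hessian of $F$ is
$$\operatorname{diag}\big(L_0,\ L_0-(L_0+\ell_0)\zeta\chi,\ L_0,\dots,L_0,\ 0\big)$$
plus an error. We make this error uniformly small by choosing $\chi$, then $\zeta$, then $\omega$. So the spectrum of $\nabla^2F$ lies in a compact subinterval of $(-\ell,L)$.

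Integration by parts and (12) give, for small $\omega$,
$$U(S)=\int b\dot w_1\,dt-\omega\int_0^Su\,ds\ge\frac{\omega\Gamma}2-O(\omega^2)>0.\tag{13}$$

**Step 3: keeping the samples together.** Measure a perturbation $\delta s$ by $\tau=\delta s/\dot s$. On $[S_1,S]$, the Hessian along the orbit has no entries coupling $s$ to $w$. There $\tau$ is constant and decoupled, in both linear systems (C2) and (C3).

On $[0,S_1]$ we have $\ddot s=-F_{ss}\dot s-B'\dot w_1$ and $B'=\dot b/\dot s$. So the system in (C3) contains the closed block
$$\frac d{dt}\delta w_1=-L_0\,\delta w_1-\dot b\,\tau,\qquad\dot\tau=\frac{\dot b\dot w_1}{\dot s^2}\tau-\frac{\dot b}{\dot s^2}\delta w_1.$$
Start it at $(\delta w_1,\tau)=(0,1)$, and let $\tau^*$ be the running maximum of $|\tau|$. Since $\dot b=O(\omega^2)$ and $\dot s=\omega V$, we have $|\delta w_1|\le C\omega^2\tau^*$ and $|\dot\tau|\le C\omega\tau^*$. Hence $\tau$ is bounded on $[0,1/\omega]$, uniformly in $\omega$. By (12) and $\int_0^1\Psi'\Psi''=0$,
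$$\tau(1/\omega)=\exp\Big(k\int_0^1\frac{\Psi'\Psi''}{V^2}\Big)+O(\omega)=\exp\Big(-k\int_0^1(\Psi'\Psi'')^2\Big)+O(\omega).\tag{14}$$
This lies in $(0,1)$ for small $\omega$.

Next we slow the passage through $J$. Fix a bump function $\varphi\in[0,1]$, supported inside $J$ and equal to $1$ on a subinterval. Replace $u$ by $u\,(1-(1-\upsilon)\varphi)$, where $0<\upsilon\le1$. The $C^1$ norm of $u$ stays bounded and $U(S)$ does not decrease. So we can fix one $\omega$ for which the Hessian bounds, (13) and $0<\tau(1/\omega)<1$ hold for every $\upsilon$.

As $\upsilon\to0$, the time spent in $J$ tends to infinity. There $\nabla_w^2F=L_0I$ along the orbit. For both linear systems, the propagator across $J$ therefore tends to the projection onto $\tau$. The propagators outside $J$ do not change. Hence both period matrices converge to matrices of rank at most one.

For (C2), $1$ is always an eigenvalue, so all the others tend to zero. For (C3), the only nonzero limiting eigenvalue is (14). Fix $\upsilon$ so small that both conditions hold with $\gamma=1$.

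**Step 4: confinement and growth.** The function $F$ is unbounded below as $s\to-\infty$, so we modify it. Write
$$F=\frac{L_0}2|w|^2+G(w,s)+Es,\qquad E=U(S)/S>0.$$
The function $G$ is periodic in $s$ and does not depend on $w$ for large $|w|$.

For large $s_0$ put $R=s/s_0$, $\hat w=w/R$ and $\hat s=s_0\log R$. Let $\vartheta(R)\in[0,1]$ be smooth, with $\vartheta=0$ for $R\le1/4$ and $\vartheta=1$ for $R\ge1/2$. Define
$$f(w,s)=\frac{L_0}2|w|^2+\vartheta(R)R^2G(\hat w,\hat s)+\frac{Es_0}2R^2.$$
This grows quadratically once $Es_0>2\|G\|_\infty$. Its derivatives of each order $\ge2$ are bounded.

For $R\ge1/2$,
$$\nabla_wf=R\,\nabla_wF,\qquad\partial_sf=R\big[\partial_sF+s_0^{-1}(2G-\hat w\cdot\nabla_wG)\big],\tag{15}$$
with the right sides evaluated at $(\hat w,\hat s)$. Differentiating again and including the cutoff gives, uniformly,
$$\nabla^2f=\vartheta\,\nabla^2F(\hat w,\hat s)+(1-\vartheta)\operatorname{diag}(L_0,\dots,L_0,0)+O(1/s_0).\tag{16}$$
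Thus $f\in\mathcal F$ for large $s_0$.

Put $\hat\lambda=\lambda/R$. We have $\dot R/R=\dot{\hat s}/s_0$, and $Ax$ does not depend on $s$. By (15), system (5) for $f$ on $\{R\ge1/2\}$ is autonomous in $(\hat w,\hat s,\hat\lambda)$ and $S$-periodic in $\hat s$. On compact sets it is $O(1/s_0)$-close in $C^1$ to system (5) for $F$.

The hyperbolic attracting orbit of Step 3 therefore persists for large $s_0$, by the implicit function theorem applied to its return map. Start the new orbit at $\hat s=0$. It remains in $\{R>1/2\}$, and in the original variables it satisfies
$$\xi(t+T)=\gamma\xi(t),\qquad\gamma=e^{S/s_0}>1.$$
This gives (C0) and (C2). Condition (C1) follows from the periodicity of $G$. Condition (C3) follows from (16) and the continuous dependence of $N$ on the coefficients and the period. ∎

## Appendix C: Proofs of Theorems 2 and 3

Both examples use one or two orthonormal vectors $e_i$ with $AA^\top e_i=e_i$. Let $y_i=A^\top e_i\cdot x$, and let $x_\perp$ collect the remaining orthonormal coordinates. Take
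$$f=f_0(y)+\tfrac L2|x_\perp|^2-\Lambda\mathbf 1^\top Ax.$$
With $\nu_i=e_i\cdot(\lambda-\Lambda\mathbf 1)$, system (5) splits into a stable linear system and
$$\dot y=-\nabla f_0(y)-\rho y-\nu,\qquad\dot\nu=\eta y.\tag{17}$$
On a nonconstant periodic orbit of (17), $y$ is not identically zero and has mean zero. So (C0) holds with $\gamma=1$ for large $\Lambda$, and (C1) is trivial. It remains to check stability for (17).

**Proof of Theorem 2.** Identify $y\in\mathbb R^2$ with a complex number, and fix $k\in(\rho,L)$. Since $\rho<\ell$, there is a smooth even $\varphi$ with
$$-\ell\le\varphi''\le L,\qquad\varphi'(1)=-\rho,\qquad\varphi''(1)=k,$$
and with $\varphi''=L$ near zero and near infinity. Set $f_0(y)=\varphi(|y|)$. The Hessian eigenvalues are $\varphi''(|y|)$ and $\varphi'(|y|)/|y|$, so $f\in\mathcal F$.

With $\omega=\sqrt\eta$, the pair $y=e^{i\omega t}$, $\nu=-i\omega y$ solves (17). Perturb $y$ by $e^{i\omega t}(a+ib)$, eliminate $\nu$, and put $K=k+\rho$. The linearization is
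$$\ddot a+K\dot a-2\omega\dot b=0,\qquad\ddot b+2\omega\dot a+K\omega a=0.$$
Its characteristic polynomial is $z(z^3+Kz^2+4\omega^2z+2K\omega^2)$. The cubic is Hurwitz because $4K\omega^2>2K\omega^2>0$. This proves (C2).

In the same rotating frame, the system in (C3) has matrix
$$\begin{pmatrix}-k&\omega\\-\omega&\rho\end{pmatrix}.$$
Its trace is negative. Its determinant $\eta-k\rho$ is positive because $k\rho<\ell L\le\eta$. Apply Lemma A(2), with $\varepsilon^{-2}$ a small multiple of $D$. ∎

**Proof of Theorem 3.** Take $y\in\mathbb R$ and $f_0=\kappa\varphi$. Choose $\varphi$ smooth and even, with $\varphi'(y)=y^3/3-y$ on $[-6,6]$ and $1\le\varphi''\le36$ elsewhere. Arrange also that $\varphi(y)-10y^2$ is constant for large $|y|$. For small $\kappa>0$, $f$ lies in $\mathcal F$ and is a positive definite quadratic plus a bounded function. The scaling in Lemma A preserves both properties.

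On $[-6,6]$, (17) is the van der Pol equation
$$\ddot y+\kappa(y^2-1)\dot y+\eta y=0.$$
For small $\kappa$ it has a periodic solution. As $\kappa\to0$, this solution tends to $2\cos(\sqrt\eta\,t)$ uniformly over one period, and its period $T$ tends to $2\pi/\sqrt\eta$ [11].

Let $v$ be the $y$-component of a solution of (6). Then $v(t)=v(0)e^{O(\kappa)}$ on $[0,T]$, and
$$\frac{\partial v(T)}{\partial v(0)}=\exp\Big(-\kappa\int_0^T\varphi''(y+v)\,dt\Big).$$
If $|v(0)|\le7/2$, then $|y+v|\le6$, and the time average of the integrand is $1+v(0)^2+o(1)$, uniformly. Otherwise $|y+v|\ge3/2-o(1)$, and the integrand is at least $1$.

So for small $\kappa$ the derivative is at most $e^{-\kappa T/2}$ everywhere. This gives (C3) and shows that the cycle is global. By Liouville's formula, the derivative at $v=0$ is also the nontrivial Floquet multiplier of (17), which gives (C2). Apply Lemma A(3). ∎

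## Appendix D: Proof of Theorem 4

The coefficients of (3) are Lipschitz. So the solution is global, $\lambda$ stays nonnegative, and $r,\mu$ are locally Lipschitz. Regard the Gaussian $X_0$ as part of the driving noise. Then $X_t$ is smooth and nondegenerate in the Malliavin sense, locally uniformly in $t\ge0$. Hence its positive density $q_t$ is a Schwartz function, and the spatial derivatives of $\log q_t$ have all moments under $q_t$ [12, §2.1]. This justifies the integrations by parts below. Identities in $t$ hold almost everywhere.

Write
$$v=-\nabla\log(q_t/\pi_{\mu_t}),\qquad I=\mathbb E|v|^2,\qquad H=\nabla^2f,\qquad u=A^\top r,\qquad\mathcal E=I+\eta|r|^2.$$
Then $\partial_tq=-\nabla\cdot(qv)$ and $|u|\ge|r|$. Also $\mathbb Ev=-\mathbb E\nabla f-A^\top\mu$, so
$$\dot m=A\,\mathbb Ev,\qquad\ddot m=-A\,\mathbb E[Hv]-AA^\top\dot\mu.$$

**Step 1: the slack.** Let $s=r-m\ge0$ and $Z=s\cdot\lambda\ge0$. On $\{s_i=0\}$ we have $\dot s_i=0$ almost everywhere. On $\{s_i>0\}$ we have $\mu_i=0$, $r_i=-\lambda_i/\rho$ and $\dot r_i=\eta\lambda_i/\rho^2$.

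Hence $\mu\cdot\dot s=\dot\mu\cdot\dot s=0$. With $Q=\dot s\cdot\lambda=\dot Z+\eta Z/\rho\ge\dot Z$, we also get
$$\dot m\cdot r=r\cdot\dot r+Q/\rho,\qquad\dot m\cdot\dot r=|\dot r|^2-\eta Q/\rho^2.\tag{18}$$

**Step 2: three differential relations.** Let $\mathcal L=\mathrm{KL}(q_t\|p)+\lambda\cdot r+\frac\rho2|r|^2$. Since $\frac d{dt}\mathrm{KL}(q_t\|p)=-I-\mu\cdot\dot m$,
$$\dot{\mathcal L}=-I+\eta|r|^2.\tag{19}$$
The Bakry–Émery computation [10], with an extra term for the change in $\mu$, gives
$$\tfrac12\dot I=-\mathbb E\|\nabla v\|_{\rm HS}^2-\mathbb E[v\cdot Hv]-\dot\mu\cdot\dot m.$$
Since $\dot\mu\cdot\dot m=(\eta r+\rho\dot r)\cdot\dot r$,
$$\tfrac12\dot{\mathcal E}\le-\mathbb E[v\cdot Hv]-\rho|\dot r|^2.\tag{20}$$
Finally, the formula for $\ddot m$ gives
$$\frac d{dt}\Big(\dot m\cdot r+\frac\rho2|u|^2\Big)=-\mathbb E[u\cdot Hv]-\eta|u|^2+\dot m\cdot\dot r.\tag{21}$$

**Step 3: constants.** Put $c_0=(L-\ell)/2$ and $R=(L+\ell)/2$, so that $R^2=c_0^2+\ell L$. With $\ell L/0=\infty$, define
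$$\rho_*=\min\Big(\rho,\frac{\ell L}{c_0}\Big),\qquad a=\frac{R^2\rho_*}{\rho_*+c_0},\qquad\theta=\frac a{\rho_*}-c_0.$$
Then $0<a\le\ell L<\eta$ and $\theta\ge0$, with $\theta=0$ if $\rho_*<\rho$. Therefore $\theta\le\eta/\rho$, and $\kappa=\eta/\rho^2-\theta/\rho$ is nonnegative.

Set $K_1=(\ell L+\theta^2)/(2a)$ and $K_2=1-a/(2\eta)$. Expanding gives
$$2(K_2-K_1)=\frac a{R^2}\Big[\Big(1+\frac L{\rho_*}\Big)\Big(1-\frac\ell{\rho_*}\Big)-\frac{R^2}\eta\Big].$$
If $\rho_*=\ell L/c_0$, the product equals $R^2/(\ell L)$, which exceeds $R^2/\eta$. Otherwise $\rho_*=\rho$ and (i) holds. The first factor is then at least $R/\ell$ and the second exceeds $\ell L/\eta$, so the product exceeds $RL/\eta\ge R^2/\eta$. In both cases $K_2>K_1$.

**Step 4: a Lyapunov function.** The Hessian bounds imply $H^2\preceq2c_0H+\ell L\,\mathrm{Id}$. By Young's inequality,
$$-u\cdot Hv\le\frac a2|u|^2+\frac{|Hv+\theta v|^2}{2a}+\theta\,u\cdot v\le\frac a2|u|^2+\frac{v\cdot Hv}{\rho_*}+K_1|v|^2+\theta\,u\cdot v.$$
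Insert this in (21), noting that $\mathbb E[u\cdot v]=\dot m\cdot r$. Add (20) divided by $\rho_*$, and apply (18). The Hessian terms cancel, and $|\dot r|^2$ has coefficient $1-\rho/\rho_*\le0$. The remaining slack term is $-\kappa Q\le-\kappa\dot Z$. Thus
$$\mathcal W=\dot m\cdot r+\frac\rho2|u|^2+\frac{\mathcal E}{2\rho_*}-\frac\theta2|r|^2+\kappa Z$$
satisfies $\dot{\mathcal W}\le K_1I-K_2\eta|r|^2$. Put $K=(K_1+K_2)/2$ and $\Phi=K\mathcal L+\mathcal W$. By (19),
$$\dot\Phi\le-\tfrac12(K_2-K_1)\,\mathcal E.\tag{22}$$

Dropping nonnegative terms and using (18),
$$\Phi\ge K\,\mathrm{KL}(q_t\|p)+K\lambda\cdot r+\dot m\cdot r\ge\frac d{dt}\Big(\frac{K|\lambda|^2}{2\eta}+\frac{|r|^2}2+\frac Z\rho\Big).\tag{23}$$
The last bracket is nonnegative. If the nonincreasing function $\Phi$ were ever negative, this bracket would tend to $-\infty$. Hence $\Phi\ge0$.

We have $\Phi(0)\le C\Delta$, because $|r_0|,|s_0|\le|m_0|$ and $|\dot m|\le\|A\|\sqrt I$. So (22) gives $\int_0^\infty\mathcal E\le C\Delta$. Since $|[m]_+|\le|r|$, this is the stated bound.

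**Step 5: convergence.** By (20), $\dot{\mathcal E}\le2\ell\mathcal E$. Together with integrability, this gives $\mathcal E\to0$.

Constants may now depend on the instance. The Donsker–Varadhan inequality applied to $f/2$ gives $\mathbb Ef\le2\,\mathrm{KL}(q_t\|p)+C$. Since $A^\top\mu=-\mathbb Ev-\mathbb E\nabla f$ and $|\nabla f|^2\le2L(f-\inf f)$,
$$|\lambda|\le C\big(1+\sqrt{\mathrm{KL}(q_t\|p)}\big).$$
The first inequality in (23) now shows that $\mathrm{KL}(q_t\|p)$ is bounded. So are $\lambda_t$ and the second moments of $q_t$.

Take any $t_n\to\infty$, and pass to a subsequence along which $\lambda_{t_n}\to\lambda_\infty$. Then $\mu_{t_n}\to\lambda_\infty$ too. The functions $\phi_n=(q_{t_n}/\pi_{\mu_{t_n}})^{1/2}$ have unit norm in $L^2(\pi_{\mu_{t_n}})$. Their gradients have squared norm $I(t_n)/4\to0$.

By the Poincaré inequality on balls, a further subsequence of $\phi_n$ converges in $L^2_{\rm loc}$ to a constant. Tightness forces this constant to be $1$. Hence $q_{t_n}\to\pi_{\lambda_\infty}$ in total variation, and the means converge because the second moments are bounded.

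Finally, $r\to0$ gives
$$\max\big(\mathbb E_{\pi_{\lambda_\infty}}[Ax],\,-\lambda_\infty/\rho\big)=0.$$
This is feasibility with complementary slackness, so $\lambda_\infty=\lambda^*$. The sequence $t_n$ was arbitrary, and therefore $(q_t,\lambda_t)\to(q^*,\lambda^*)$. ∎
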